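\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\score}{\mathrm{score}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\paranoskip}[1]{\noindent\textbf{#1}\quad}

\begin{document}

\pagestyle{plain}

\title{Balanced Facilities on Random Graphs\\ via Breadth-First Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Each of $k$ players puts a facility on a vertex of an $n$-vertex graph, and every vertex divides one unit of score equally among its nearest facilities.
We give a short proof of the theorem of David and Talmon that, in a random graph of sufficiently large expected degree $d$, all placements give all players nearly the same score.
Precisely, if $0<\delta\le1$ and $d\ge 10^6\delta^{-3}\log n$, then with probability at least $1-4/n$ every score, in every placement of any number $k$ of facilities, is within $\delta n$ of $n/k$.
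The proof uses a breadth-first search, one application of the Chernoff bound, and the concavity of one function. It has no case analysis on $d$, and it removes the original assumption $k=o(d)$.
We also show that the constant in the original assumption $d=\Omega(\log n)$ has to depend on $\delta$.
\end{abstract}

\section{Introduction}\label{section:introduction}

Suppose that $k$ players occupy distinct vertices of a graph with $n$ vertices, one facility each.
Every vertex is a customer who goes to a nearest facility, splitting its demand equally if there are several.
The demand collected by a player is that player's \emph{score}.
This is the setting of Voronoi games on graphs~\cite{teramoto,durr}, and equalizing the loads of facilities has also been studied as an algorithmic problem~\cite{honiden}.
David and Talmon~\cite{david} asked for graphs on which the choice of locations hardly matters.
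They call a graph \emph{$z$-balanced} if, up to rounding, no placement gives any player a score that differs from $n/k$ by more than $z$.

Their main result~\cite[Theorem~1]{david} states that a random graph of expected degree $d=\Omega(\log n)$ is, with high probability, $\delta n$-balanced for $k=o(d)$ players, where $\delta>0$ is any constant.
Their argument estimates the number of vertices at each distance from each facility, and then splits into two cases, according to whether some power of $d$ has order $n$.
It is written out for $k=2$ and $d=n^{\eps}$, with indications for the other parameters.

In this paper we prove the theorem for all $k$ and all $d\ge C\log n$, where $C=10^6\delta^{-3}$, by one short argument.
The original statement does not say how the constant hidden in $\Omega(\log n)$ relates to $\delta$.
We show that the statement is false if this constant, however large, is fixed before $\delta$.
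So the constant must be allowed to depend on $\delta$, and with this reading our theorem contains the original one.
In particular, every fixed $\delta$ is covered when $d=\omega(\log n)$.

Sizes of distance layers in random graphs have been studied at least since Bollob\'as's work on the diameter~\cite{bollobas}.
The estimates closest to our problem come from work on metric dimension.
Bollob\'as, Mitsche and Pra{\l}at~\cite{bmp} and \'Odor and Thiran~\cite{odor} estimate the layers around single vertices and pairs; see~\cite[Lemma~2.1]{eide} for a statement covering $d=\omega(\log n)$, $d=o(n)$.
D\'iaz, Hartle and Moore~\cite{diaz} go down to $d=c\log n$ with $c>1$.
These analyses treat the exponentially growing layers separately from the last layers, where the graph fills up.
Balancedness for $k$ players involves, in addition, the overlaps among the layers of $k$ different vertices.
Our proof needs neither the separate treatment nor the overlaps.

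The tools we use are classical.
The binomial description of a search in a random graph is due to Martin-L\"of~\cite{martinlof} and Karp~\cite{karp}.
Reading off whole generations from such a one-step-at-a-time process is a device from the theory of Reed--Frost epidemics~\cite{vonbahr,scalia}; see~\cite{clancy} for a recent use with several sources.
Writing an equal split as an average over orders goes back to Shapley~\cite{shapley}, and summing errors along geometrically growing layers is standard~\cite{bollobas}.
What we add is their combination, which turns the scores into sums of iterates of a single function.

\para{Initial Observations.}
First, a newcomer never raises the score of another player.
Thus, for an additive error of $\delta n$, it is enough to understand about $2/\delta$ players.

Second, splitting a tie equally has the same expected effect as ranking the players at random and giving the vertex to the highest-ranked among its nearest facilities.
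A fixed ranking may be very unfair: on the complete graph, the first player takes every unoccupied vertex.
This does no harm.
If a player's gain depends essentially only on the player's rank, then averaging over the rankings gives everybody the same score.
We therefore never have to evaluate these gains, and this is why the case analysis disappears.

\para{Overview of the Paper.}
Section~\ref{section:preliminaries} fixes notation.
Section~\ref{section:randomgraphs} contains the whole proof of the main result, Theorem~\ref{thm:main}.
Section~\ref{section:logarithmic}, which that proof does not use, shows that the degree assumption has to depend on $\delta$ (Theorem~\ref{thm:counter}).
Section~\ref{section:outlook} lists two open questions.
The form of the Chernoff bound that we use is stated in the appendix.

\section{Preliminaries}\label{section:preliminaries}

\paranoskip{General preliminaries.}
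We write $[n]=\{1,\ldots,n\}$, and logarithms are natural.
For a function $y$, we write $y^m$ for its $m$-fold iterate, with $y^0$ the identity.

\para{Graph theory and neighborhoods.}
Graphs have a vertex set $V$ of size $n\ge2$.
The degree of $u$ is $d_u$, and $\dist(u,w)$ is the graph distance, which is $\infty$ between different components.
Let $N_m(u)=\{w:\dist(u,w)\le m\}$, so that $N_{-1}(u)=\emptyset$, and let $N(S)=\bigcup_{u\in S}N_1(u)$.

\para{Random graphs.}
For $0<d\le n-1$, put $p=d/(n-1)$.
In $G\sim G_{n,d}$, the pairs of vertices are edges independently, each with probability $p$.
An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$.

\para{Facilities, scores, and balancedness.}
A \emph{placement} assigns distinct vertices to $k$ players.
For $w\in V$, let $C_w$ be the set of players whose facilities are at minimum distance from $w$.
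The score of player $P$ is
\[
  \score(P)=\sum_{w\,:\,P\in C_w}\frac1{|C_w|}.
\]
Following~\cite{david}, a graph is \emph{$z$-balanced for $k$ players} if, in every placement, all scores lie in $[\lfloor n/k\rfloor-z,\lceil n/k\rceil+z]$.
This certainly holds if all scores are within $z$ of $n/k$.

\para{Ordered placements and cells.}
An \emph{ordered placement} is a sequence $(u_1,\ldots,u_k)$ of distinct vertices; we write $U=\{u_1,\ldots,u_k\}$.
It partitions $V$ into \emph{cells} $V_1,\ldots,V_k$, where $w\in V_i$ if $i$ is the smallest index minimizing $\dist(u_i,w)$.
For $m\ge0$ and $0\le i\le k$, let
\[
  B_{m,i}=\bigcup_{j\le i}N_m(u_j)\;\cup\;\bigcup_{j>i}N_{m-1}(u_j),
  \qquad b_{m,i}=|B_{m,i}|.
\]
This is the region covered when the balls around the facilities grow in turns, and the first $i$ of them have reached radius $m$.
Directly from the definition,
\begin{equation}\label{eq:recursion}
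  B_{0,i}=\{u_1,\ldots,u_i\},\qquad
  B_{m+1,i}=U\cup N(B_{m,i}),\qquad
  B_{m+1,0}=B_{m,k}.
\end{equation}
Moreover, $B_{m,i-1}\subseteq B_{m,i}$, and the difference consists exactly of the vertices of $V_i$ at distance $m$ from $u_i$.
Hence, for all $M\ge0$ and $i\in[k]$,
\begin{equation}\label{eq:cell}
  |V_i\cap B_{M,k}|=\sum_{m=0}^{M}\,(b_{m,i}-b_{m,i-1}).
\end{equation}

\section{Random Graphs}\label{section:randomgraphs}

This section proves our main result.

\begin{theorem}\label{thm:main}
  Let $0<\delta\le1$, let $d\ge10^6\delta^{-3}\log n$, and let $G\sim G_{n,d}$.
  With probability at least $1-4/n$, the graph $G$ is $\delta n$-balanced for $k$ players, simultaneously for all $k\in[n]$.
\end{theorem}

The proof is organized around the function
\[
  y(t)=n-(n-k)(1-p)^t\qquad(t\ge0),
\]
with the convention $0^0=1$.
It is nondecreasing and concave, is bounded by $n$, and satisfies $y(0)=k$ and $y(1)=k+(n-k)p\ge\max\{k,d\}$.
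We first show that $b_{m+1,i}$ is close to $y(b_{m,i})$.
We then deduce that the size of a cell depends essentially only on its index, and finally we average over the orders.

\begin{lemma}\label{lem:search}
  Fix an ordered placement and $0<\eps\le1$, and let $G\sim G_{n,d}$.
  With probability at least $1-2ne^{-\eps^2d/3}$,
  \begin{equation}\label{eq:step}
    |b_{m+1,i}-y(b_{m,i})|\le\eps\sqrt{d\,y(b_{m,i})}
    \qquad\text{for all $m\ge0$ and $i\in[k]$.}
  \end{equation}
\end{lemma}

\begin{proof}
Give every vertex $w\notin U$ a sequence of $n$ coins, all independent, each showing heads with probability $p$.
For $t\in[n]$, let $Y(t)$ be $k$ plus the number of vertices with a head among their first $t$ coins.
Then $Y(t)$ is a sum of independent indicators, $k$ of them constant, with mean $y(t)\ge d$.
By the Chernoff bound (Theorem~\ref{thm:chernoff}) and a union bound, with the stated probability we have $|Y(t)-y(t)|\le\eps\sqrt{d\,y(t)}$ for all $t\in[n]$.
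It remains to generate $G$ so that $b_{m+1,i}=Y(b_{m,i})$.

Run a breadth-first search, starting with the list $u_1,\ldots,u_k$.
In step $t$, join the $t$th vertex of the list to every unlisted vertex whose $t$th coin shows heads, and append those vertices to the list.
Stop when the list has no $t$th vertex, and decide all pairs that were not examined by fresh coins.
No pair is examined twice and no coin is used twice, so $G\sim G_{n,d}$.

Let $Q_t$ be the set of the first $t$ vertices of the list.
After step $t$, the list consists of $U\cup N(Q_t)$ and has length $Y(t)$; that is, $U\cup N(Q_t)=Q_{Y(t)}$.
Now $B_{0,i}=Q_i$, and by~\eqref{eq:recursion}, if $B_{m,i}=Q_t$ then $B_{m+1,i}=Q_{Y(t)}$.
By induction, $b_{m+1,i}=Y(b_{m,i})$ for all $m$.
\qed\end{proof}

\begin{lemma}\label{lem:cells}
  Let $0<\eps\le1/5$ and $\eps^2d\ge1$.
  There are numbers $\gamma_1,\ldots,\gamma_k$, depending only on $n$, $d$, $k$ and $\eps$, such that~\eqref{eq:step} implies
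  $\bigl||V_i|-\gamma_i\bigr|\le50\eps n$ for all $i\in[k]$.
\end{lemma}

\begin{proof}
Since $y$ is concave and $y(0)>0$, the ratio $y(t)/t$ is nonincreasing.
So for $s,t>0$ the number $y(s)/y(t)$ lies between $1$ and $s/t$, and $y$ does not amplify relative errors:
\begin{equation}\label{eq:concave}
  |y(s)/y(t)-1|\le|s/t-1|.
\end{equation}
Also, $e^{-d/5}\le5/d\le\eps$ gives $y(n/5)\ge(1-\eps)n\ge4n/5$, and therefore
$y(t)\ge\min\{4t,(1-\eps)n\}$ for all $t>0$.

Put $x_m=y^m(1)$, and let $M\ge1$ be the first index with $x_M\ge(1-\eps)n$.
The numbers $x_1,\ldots,x_M$ lie in $[d,n]$, and from $x_1$ to $x_{M-1}$ they grow by a factor of at least $4$ per step.
Summing geometric series,
\begin{equation}\label{eq:sums}
  \sum_{m=1}^{M}\sqrt{d/x_m}\le3
  \qquad\text{and}\qquad
  \sum_{m=1}^{M+1}x_m\le4n.
\end{equation}

Fix $i\in[k]$.
As $1\le i\le x_1$, we have $x_m\le y^m(i)\le x_{m+1}$.
Let $\rho_m=|b_{m,i}/y^m(i)-1|$, so that $\rho_0=0$.
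If $\rho_m\le1$, then $y(b_{m,i})\le2y^{m+1}(i)$ by~\eqref{eq:concave}, and~\eqref{eq:step} and~\eqref{eq:concave} give
\[
  \rho_{m+1}\le\rho_m+\frac{\eps\sqrt{d\,y(b_{m,i})}}{y^{m+1}(i)}
  \le\rho_m+\eps\sqrt{2d/x_{m+1}}.
\]
By induction and~\eqref{eq:sums}, $\rho_m\le3\sqrt2\,\eps\le5\eps\le1$ for all $m\le M$.
Thus
\[
  |b_{m,i}-y^m(i)|\le5\eps\,y^m(i)\le5\eps\,x_{m+1}\qquad(0\le m\le M).
\]
The same holds for $i=0$, because $b_{0,0}=0$, $b_{m+1,0}=b_{m,k}$ and $y^{m+1}(0)=y^m(k)$.

Define $\gamma_i=\sum_{m=0}^M\bigl(y^m(i)-y^m(i-1)\bigr)$.
By~\eqref{eq:cell} and~\eqref{eq:sums}, $|V_i\cap B_{M,k}|$ is within $40\eps n$ of $\gamma_i$.
Finally, $b_{M,k}\ge(1-5\eps)(1-\eps)n$, so at most $6\eps n$ vertices lie outside $B_{M,k}$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $K=\lceil2/\delta\rceil$ and $\eps=\delta/200$.
As $K+2\le5/\delta$, the assumption on $d$ gives $\eps^2d/3\ge(K+2)\log n$.
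By Lemma~\ref{lem:search}, inequality~\eqref{eq:step} holds for all ordered placements of at most $K$ facilities, except with probability at most
$\sum_{k\le K}n^k\cdot2n^{-K-1}\le4/n$.
Assume that it does.

Consider a placement with $k\le K$ players, and order them uniformly at random.
A player $P\in C_w$ comes first in $C_w$ with probability $1/|C_w|$, so $\score(P)$ is the expected size of the cell of $P$.
The position of $P$ is uniform in $[k]$.
Hence, by Lemma~\ref{lem:cells}, every score is within $50\eps n$ of the same number $(\gamma_1+\cdots+\gamma_k)/k$.
Since the scores have average $n/k$, each is within $100\eps n=\delta n/2$ of $n/k$.

Now let $k>K$, and let $P$ be a player.
Remove all but $K$ of the players, keeping $P$.
If $P$ belonged to $C_w$, then it still does and $C_w$ has not grown, so the score of $P$ has not decreased.
The original score was therefore at most $n/K+\delta n/2\le\delta n$.
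Thus $\score(P)$ and $n/k$ both lie in $[0,\delta n]$, and they differ by at most $\delta n$.
\qed\end{proof}

\begin{remark}
David and Talmon motivate their restriction on $k$ by a player who is surrounded by about $d$ others and scores only $1$.
That score is far from $n/k$ in ratio.
The difference, however, is only about $n/d$, so the example is consistent with Theorem~\ref{thm:main}.
\end{remark}

\section{Logarithmic Degrees}\label{section:logarithmic}

We now show that no single constant in front of $\log n$ works for every $\delta$.
When $d=\Theta(\log n)$, vertex degrees differ by constant factors, and these factors persist in the sizes of balls, as shown in~\cite[Lemma~4.6]{diaz}.
If $n$ is a power of $d$, they also reach the scores.
We derive the estimate we need from Lemma~\ref{lem:search}.

\begin{theorem}\label{thm:counter}
  For every constant $C>0$ there are $\delta>0$ and a sequence of pairs $(n,d)$, with $n\to\infty$ and $C\log n\le d=O(\log n)$, along which $G\sim G_{n,d}$ is with high probability not $\delta n$-balanced for two players.
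\end{theorem}

\begin{proof}
We may assume that $C\ge36$.
Let $d\to\infty$ through the integers, and put $r=\lfloor d/(C\log d)\rfloor$ and $n=d^r$.
Then $C\log n\le d=(C+o(1))\log n$.

\para{Ball sizes.}
Apply Lemma~\ref{lem:search} with $k=1$ and $\eps=1/2$.
With probability at least $1-2/n$, for every vertex $u$ the numbers $a_m=|N_m(u)|$ satisfy
$|a_{m+1}-y(a_m)|\le\frac12\sqrt{d\,y(a_m)}$ for all $m\ge0$.
The estimates below are uniform in $u$.
First, $a_1=d_u+1$ lies between $(d+1)/2$ and $3(d+1)/2$.
Next, $dt(1-pt)\le y(t)\le1+dt$ for integers $t\ge1$, so
\[
  a_{m+1}=d\,a_m\bigl(1+O(a_m^{-1/2}+p\,a_m)\bigr).
\]
As long as $a_m$ is within a factor of $2$ of $a_1d^{m-1}$, the error term is $O(d^{-m/2}+d^{m+1-r})$.
These bounds sum to $O(d^{-1/2})$ over $1\le m\le r-2$.
By induction, $a_{r-1}=(1+o(1))\,a_1d^{r-2}=(1+o(1))\,d_un/d^2$.
This is $o(n)$, and two more steps give
\[
  a_r=\bigl(1-e^{-d_u/d}+o(1)\bigr)n,\qquad a_{r+1}=n-o(n).
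\]
Place facilities on two vertices $u$ and $v$.
All but $o(n)$ vertices are at distance $r$ or $r+1$ from each of them.
So the score at $u$ minus the score at $v$ equals
\begin{equation}\label{eq:difference}
  |N_r(u)|-|N_r(v)|+o(n)=\bigl(e^{-d_v/d}-e^{-d_u/d}+o(1)\bigr)n.
\end{equation}

\para{Two vertices of different degrees.}
By the Chernoff bound, a fixed vertex $v$ has degree $(1+o(1))d$ with high probability.
Let $\alpha=(3C)^{-1/2}$ and $j=\lceil(1+\alpha)d\rceil$, and fix a set $A$ of $\lfloor\sqrt n\rfloor$ vertices.
The numbers of neighbors that the vertices of $A$ have outside $A$ are independent binomial variables with parameters $n-|A|$ and $p$.
By Stirling's formula and $\log(1+\alpha)\le\alpha$, each equals $j$ with probability
\[
  (1+o(1))\,\frac{e^{-d}d^{\,j}}{j!}\ge e^{-\alpha^2d-O(\log d)}=n^{-1/3-o(1)}.
\]
Hence, with high probability, some $u\in A$ has degree at least $(1+\alpha)d$.
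For this pair, the difference in~\eqref{eq:difference} is at least $(e^{-1}-e^{-1-\alpha}-o(1))n$.
The two scores add up to $n$, so $\delta=(e^{-1}-e^{-1-\alpha})/3$ is as required.
\qed\end{proof}

\section{Outlook}\label{section:outlook}

We close with two questions.

\para{Dependence on $\delta$.}
In the proof of Theorem~\ref{thm:counter}, $\delta$ has order $C^{-1/2}$.
For a fixed number of players this is the right order: the proof of Theorem~\ref{thm:main}, with $K$ replaced by $k$, needs only $d\ge c\,k\,\delta^{-2}\log n$ for an absolute constant $c$.
Can the factor $\delta^{-3}$ be replaced by $\delta^{-2}$ for all $k$ simultaneously?

\para{Multiplicative balancedness.}
When $k$ grows with $n$, an additive error of $\delta n$ exceeds the fair share $n/k$.
For which $k$ and $d$ does every placement give every player a score of $(1+o(1))n/k$?

\begin{thebibliography}{99}

\bibitem{vonbahr}
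Bengt von Bahr and Anders Martin-L\"of.
\newblock Threshold limit theorems for some epidemic processes.
\newblock {\em Advances in Applied Probability}, 12(2):319--349, 1980.

\bibitem{bollobas}
B\'ela Bollob\'as.
\newblock The diameter of random graphs.
\newblock {\em Transactions of the American Mathematical Society}, 267(1):41--52, 1981.

\bibitem{bmp}
B\'ela Bollob\'as, Dieter Mitsche, and Pawe{\l} Pra{\l}at.
\newblock Metric dimension for random graphs.
\newblock {\em Electronic Journal of Combinatorics}, 20(4), 2013. arXiv:1208.3801.

\bibitem{clancy}
David Clancy, Jr.
\newblock A new relationship between {E}rd\H{o}s-{R}\'enyi graphs, epidemic models and {B}rownian motion with parabolic drift.
\newblock arXiv:2006.06838, 2020.

\bibitem{david}
Roee David and Nimrod Talmon.
\newblock Balanced facilities on random graphs.
\newblock arXiv:1706.01347, 2017.

\bibitem{diaz}
Josep D\'iaz, Harrison Hartle, and Cristopher Moore.
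\newblock The metric dimension of sparse random graphs.
\newblock arXiv:2504.21244, 2025.

\bibitem{durr}
Christoph D\"urr and Nguyen Kim Thang.
\newblock Nash equilibria in {V}oronoi games on graphs.
\newblock In {\em Proceedings of ESA 2007}, pages 17--28, 2007.

\bibitem{eide}
Austin Eide and Pawe{\l} Pra{\l}at.
\newblock Multiset metric dimension of binomial random graphs.
\newblock arXiv:2507.11686, 2025.

\bibitem{honiden}
Shinichi Honiden, Michael E. Houle, and Christian Sommer.
\newblock Balancing graph {V}oronoi diagrams.
\newblock In {\em Proceedings of ISVD 2009}, pages 183--191, 2009.

\bibitem{jlr}
Svante Janson, Tomasz {\L}uczak, and Andrzej Ruci\'nski.
\newblock {\em Random Graphs}.
\newblock Wiley, 2000.

\bibitem{karp}
Richard M. Karp.
\newblock The transitive closure of a random digraph.
\newblock {\em Random Structures \& Algorithms}, 1(1):73--93, 1990.

\bibitem{martinlof}
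Anders Martin-L\"of.
\newblock Symmetric sampling procedures, general epidemic processes and their threshold limit theorems.
\newblock {\em Journal of Applied Probability}, 23(2):265--282, 1986.

\bibitem{odor}
Gergely \'Odor and Patrick Thiran.
\newblock Sequential metric dimension for random graphs.
\newblock arXiv:1910.10116, 2019.

\bibitem{scalia}
Gianpaolo Scalia-Tomba.
\newblock Asymptotic final-size distribution for some chain-binomial processes.
\newblock {\em Advances in Applied Probability}, 17(3):477--495, 1985.

\bibitem{shapley}
Lloyd S. Shapley.
\newblock A value for $n$-person games.
\newblock In {\em Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem{teramoto}
Sachio Teramoto, Erik D. Demaine, and Ryuhei Uehara.
\newblock Voronoi game on graphs and its complexity.
\newblock In {\em IEEE Symposium on Computational Intelligence and Games}, pages 265--271, 2006.

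\end{thebibliography}

\appendix

\section{Useful Facts}

\begin{theorem}[{Chernoff bound~\cite[Corollary~2.3 and Theorem~2.8]{jlr}}]\label{thm:chernoff}
  If $X$ is a sum of independent $\{0,1\}$-valued random variables, $\mu=\mathbb{E}[X]$, and $0<\eta\le1$, then
  \[
    \Pr\bigl[\,|X-\mu|\ge\eta\mu\,\bigr]\le2e^{-\eta^2\mu/3}.
  \]
\end{theorem}

In Lemma~\ref{lem:search} it is applied with $\mu=y(t)$ and $\eta=\eps\sqrt{d/y(t)}$.

\end{document}
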